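\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\LL}{\mathbb L}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Generic failure of null controllability and doubly exponential decay for the multidimensional heat equation with non-diffusive dynamic boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the heat equation with a dynamic boundary condition and no surface diffusion, in dimension $N\ge2$. On a smooth bounded domain that is generic in the sense of Baire, we prove that a solution defined near one boundary point cannot reach zero in finite time unless it vanishes identically. On such a domain, null controllability fails in every time and from every compactly contained control region, and only data supported away from the boundary can be driven to zero. The same holds on every analytic domain for a generic smooth stationary boundary potential. We also prove a Carleman estimate valid on every smooth bounded domain. For any open control region and bounded potentials, it gives approximate null controls of polynomial cost and decay at a doubly exponential rate. An example in the disc shows that both orders are optimal for estimates that are uniform over bounded potentials.
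\end{abstract}

\section{Introduction}

The heat equation describes how temperature evolves inside a conducting body. If the surface of the body can store heat, the balance of energy produces a boundary condition that contains a time derivative. A basic question of control theory is whether a source placed in part of the body can bring both the interior and the surface to rest in finite time.

Let $\Omega\subset\R^N$ be a bounded connected open set with smooth boundary $\Gamma$ and outer unit normal $\nu$. The usual dynamic boundary condition is
\[
\partial_t y-\delta\Delta_\Gamma y+\partial_\nu y=0 .
\]
For $\delta>0$, Maniar, Meyries and Schnaubelt \cite{MMS} proved null controllability in any time from any open set. Their Carleman estimate uses the surface diffusion to absorb a term containing the tangential gradient. This term is absent when $N=1$, and Ait Ben Hassi, Jakhoukh, Maniar and Zouhair \cite{AJMZ} proved null controllability in that case, for arbitrary bounded potentials in the interior and on the boundary. The remaining case, $N\ge2$ and $\delta=0$, is Open Problem 4.1 in the survey of Chorfi and Maniar \cite{CM}, where a positive answer is expected.

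We treat this case. With $Q_T=(0,T)\times\Omega$ and $\Sigma_T=(0,T)\times\Gamma$, the system is
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&\partial_t y-\Delta y+a(t,x)y=1_\omega v &&\text{in } Q_T,\\
&\partial_t y+\partial_\nu y+b(t,x)y=0 &&\text{on } \Sigma_T,\\
&Y(0)=Y_0=(y_0,y_{0,\Gamma})\in\LL^2:=L^2(\Omega)\times L^2(\Gamma).
\end{aligned}\right.
\end{equation}
Here $N\ge2$, $Y=(y,y_{|\Gamma})$, the set $\omega\subset\Omega$ is open and nonempty, $v\in L^2((0,T)\times\omega)$, and $a,b$ are real and bounded.

The difference from dimension one can be seen in the half-space $\{x_N>0\}$. For $a=b=0$ there are free solutions
\[
e^{i\xi\cdot x'-\lambda(t+x_N)},\qquad \lambda^2+\lambda=|\xi|^2,\quad \lambda>0,
\]
which behave like those of the half-heat equation. Koenig \cite{K} used holomorphic approximation to disprove null controllability for the half-heat equation and, in certain geometries, for the Grushin equation; see also \cite{DK}. Boulard, Hayat and Tr\'elat \cite{BHT} recently found exact finite minimal times for a class of analytic Grushin-type operators. The solutions above suggest a finite minimal time here too, because their decay in time eventually compensates for their smallness in $\omega$.

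We show that, on a generic domain, no time is long enough, even if $\omega$ omits only a thin layer along $\Gamma$. Moreover, the failure concerns every datum that is not supported away from $\Gamma$. This resembles the theorem of Micu and Zuazua \cite{MZ} on the half-line, although our domain is bounded. It differs from the half-heat equation controlled on an arc, whose null controllable data are dense \cite{HK}. We then determine what remains of the theorem of \cite{AJMZ} on an arbitrary smooth domain.

\section{Results}

Suppose first that $a=0$ and that $b\in C^\infty(\Gamma)$ does not depend on time. Let $W$ be relatively open in $\overline\Omega$. A \emph{local solution in $W$} is a function $y\in L^2_{\rm loc}((0,\infty);H^1_{\rm loc}(W))$ such that
\begin{equation}\label{weak}
\int_0^\infty\!\!\int_\Omega(-y\,\partial_t\varphi+\nabla y\cdot\nabla\varphi)\,dx\,dt
+\int_0^\infty\!\!\int_\Gamma(-y\,\partial_t\varphi+by\varphi)\,dS\,dt=0
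\end{equation}
for all $\varphi\in C_c^\infty((0,\infty)\times W)$. No condition is imposed on $\Omega\cap\partial W$. We consider the following local backward uniqueness property of the pair $(\Omega,b)$.

\begin{quote}
\textbf{(BU)} If $W$ is connected and meets $\Gamma$, then every local solution in $W$ that vanishes for all large $t$ vanishes identically.
\end{quote}

Given a smooth bounded domain $\Omega_0$, the smooth embeddings $F:\overline\Omega_0\to\R^N$ form an open subset of $C^\infty(\overline\Omega_0;\R^N)$, and hence a Baire space. A set is \emph{residual} if it contains a countable intersection of dense open sets. Our main result is the following.

\begin{theorem}\label{main}
Let $\Omega_0\subset\R^N$, $N\ge2$, be a smooth bounded domain.
\begin{enumerate}
\item[(a)] The pair $(F(\Omega_0),0)$ satisfies {\rm(BU)} for a residual set of embeddings $F$.
\item[(b)] If $\partial\Omega_0$ is real analytic, the pair $(\Omega_0,b)$ satisfies {\rm(BU)} for a residual set of $b\in C^\infty(\partial\Omega_0)$.
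\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $a=0$ and let $(\Omega,b)$ satisfy {\rm(BU)}.
\begin{enumerate}
\item[(a)] If $\Gamma\not\subset\overline\omega$, then \eqref{sys} is not null controllable in any time. More precisely, $Y(T)=0$ implies $Y=0$ on $[0,T]\times W$ for every component $W$ of $\overline\Omega\setminus\overline\omega$ that meets $\Gamma$.
\item[(b)] A datum $Y_0$ can be driven to zero, in some time and from some $\omega\Subset\Omega$, if and only if $y_{0,\Gamma}=0$ and $y_0$ has compact support in $\Omega$.
\item[(c)] Let $\Gamma_c\subsetneq\Gamma$ be closed. Take $v=0$ and add to the boundary equation a source $g\in L^2(\Sigma_T)$ supported in $[0,T]\times\Gamma_c$. Then the restriction of $y(T)$ to any nonempty open subset of $\Omega$ determines both $Y_0$ and $g$. In particular, such boundary controls drive no nonzero datum to zero.
\end{enumerate}
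\end{corollary}

Thus \cite[Open Problem 4.1]{CM} has a negative answer, even in large time and for strictly convex domains arbitrarily close to a ball. On the ball itself, an arbitrarily small smooth potential $b(x)$ has the same effect.

\begin{remark}
Property (BU) does not hold on every domain. Suppose that $b=0$ and that $\Omega$ is locally $\{x_N>0\}$. If $q\ne0$ is compactly supported in $(0,\infty)$ and of Gevrey order less than $2$, then the Tychonoff series
\[
\sum_{j\ge0}q^{(j)}(t)\frac{x_N^{2j}}{(2j)!}+\sum_{j\ge0}q^{(j+1)}(t)\frac{x_N^{2j+1}}{(2j+1)!}
\]
is a nonzero local solution with compact support in time.
\end{remark}

We now return to arbitrary domains and potentials. Fix $R>0$. For $0<\varepsilon<1$, define the cost of approximate null controls by
\[
\mathcal C(T,\varepsilon)=\sup_{\|a\|_\infty,\|b\|_\infty\le R}\ \sup_{\|Y_0\|_{\LL^2}\le1}\ \inf\big\{\|v\|_{L^2((0,T)\times\omega)}:\ \|Y(T)\|_{\LL^2}\le\varepsilon\big\}.
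\]

\begin{theorem}\label{pos}
Let $\Omega$ be any smooth bounded domain and $\omega\subset\Omega$ any nonempty open set. For each $T>0$ there are $C_T,\kappa_T>0$ such that $\mathcal C(T,\varepsilon)\le C_T\varepsilon^{-\kappa_T}$ for all $\varepsilon\in(0,1)$. Moreover, there are $C,c>0$, depending only on $\Omega,\omega,R$, with the following properties.
\begin{enumerate}
\item[(a)] $\mathcal C(T,\varepsilon)\le C\varepsilon^{-Ce^{-cT}}$ for all $T\ge1$ and $\varepsilon\in(0,1)$.
\item[(b)] If $|a|,|b|\le R$ for all $t>0$, then each $Y_0$ has a control $v$ such that
\[
\|Y(t)\|_{\LL^2}+\|v\|_{L^2((t,\infty)\times\omega)}\le C\exp(-e^{ct})\|Y_0\|_{\LL^2},\qquad t\ge0 .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{sharp}
Let $\Omega\subset\R^2$ be the unit disc and let $\omega\Subset\Omega$. There are $C,c>0$, depending only on $\omega$ and $R$, such that
\[
\mathcal C(T,\varepsilon)\ge cT^{-1/2}\big(\varepsilon^{-e^{-CT}}-C\big),\qquad T\ge1,\quad 0<\varepsilon<1 .
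\]
\end{theorem}

In the disc, fix a sufficiently large bound on $\|v\|$. By these two theorems, the best accuracy that can be guaranteed for all potentials bounded by $R$ lies between $\exp(-e^{CT})$ and $\exp(-e^{cT})$ for large $T$.

The idea behind Theorem \ref{main} is as follows. A very small bump on an analytic boundary acts as a point source, and the state at time $T$ remembers this source over a fixed interval $(T-\tau,T)$. If solutions vanishing at time $T$ existed with uniform bounds for all nearby domains, then shrinking many such bumps would produce a solution that already vanishes at time $T-\tau$. Repeating this in disjoint patches gives a contradiction.

Several tools come from earlier work. Testing against Cauchy kernels is used in \cite{HK}. Our test functions are a Borel-summed form of the analytic WKB construction \cite{S}, and are close in spirit to the holomorphic heat trajectories of \cite{BHT}. Generic domains and Hadamard's variation formula are treated in \cite{H}. The interior part of our Carleman computation is classical \cite{FI}. The frequency cascade in Theorem \ref{sharp} is inspired by the constructions of Pli\'s and Meshkov \cite{P,M}.

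Section \ref{s:wp} contains the functional setting. Section \ref{s:car} proves the Carleman estimate, and Section \ref{s:pos} deduces Theorem \ref{pos}. Section \ref{s:neg}, which is independent of these two sections, proves Theorem \ref{main} and Corollary \ref{cor}. Section \ref{s:disc} proves Theorem \ref{sharp}.

\section{Well-posedness of the system}\label{s:wp}

Consider the inhomogeneous system
\begin{equation}\label{inh}
\partial_t y-\Delta y+ay=f\ \text{ in }Q_T,\qquad
\partial_t y+\partial_\nu y+by=g\ \text{ on }\Sigma_T,\qquad Y(0)=Y_0 .
\end{equation}
We embed $H^1(\Omega)$ in $\LL^2$ by $y\mapsto(y,y_{|\Gamma})$. The closed form $\int_\Omega|\nabla y|^2$ defines a self-adjoint operator $A\le0$. For $Y_0\in\LL^2$ and $(f,g)\in L^2(0,T;\LL^2)$, the variational theory gives a unique solution in $C([0,T];\LL^2)\cap L^2(0,T;H^1(\Omega))$, with the usual energy estimate. By maximal regularity,
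\[
Y\in H^1(t_0,T;\LL^2)\cap L^2(t_0,T;D(A))\cap C([t_0,T];H^1(\Omega))
\]
for $t_0>0$, and also for $t_0=0$ if $Y_0\in H^1(\Omega)$. We call a solution \emph{free} if $f=g=0$.

\begin{proposition}\label{reg}
Let $a=b=0$, $Y_0=0$ and $T\le1$. There is $C=C(\Omega)$ such that
\begin{enumerate}
\item[(a)] $\|\partial_tY\|_{L^2(0,T;\LL^2)}+\|y\|_{L^2(0,T;H^1(\Gamma))}\le C(\|f\|_{L^2(Q_T)}+\|g\|_{L^2(\Sigma_T)})$;
\item[(b)] $\|y\|_{L^2(0,T;H^{3/2}(\Gamma))}\le C\|f\|_{L^2(Q_T)}$ if $g=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Maximal regularity bounds $\partial_tY$, $\Delta y$ and $\partial_\nu y$ in $L^2$. The solution of a Neumann problem with $L^2$ data has its trace in $H^1(\Gamma)$. This gives (a).

For (b) we may take $f\in C_c^\infty(Q_T)$. Then $y$ is smooth, by differentiation in time and elliptic regularity. Let $X$ be a smooth vector field on $\overline\Omega$ tangent to $\Gamma$. Test the equation with $Xw$ and integrate by parts along $X$, both in $\Omega$ and on $\Gamma$. This gives
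\[
\Big|\langle\partial_tXy,w\rangle_{\LL^2}+\int_\Omega\nabla Xy\cdot\nabla w\Big|
\le C\big(\|f\|_{L^2(\Omega)}+\|\partial_tY\|_{\LL^2}+\|y\|_{H^1(\Omega)}\big)\|w\|_{H^1(\Omega)} .
\]
Taking $w=Xy$ and using (a), we obtain $\|Xy\|_{L^2(0,T;H^1(\Omega))}\le C\|f\|_{L^2(Q_T)}$. Now take traces for finitely many fields $X$ that span the tangent spaces of $\Gamma$.
\end{proof}

We use duality in the following form. Given $M,\varepsilon>0$, every $Y_0$ in the unit ball of $\LL^2$ has a control with $\|v\|\le M$ and $\|Y(T)\|_{\LL^2}\le\varepsilon$ if and only if
\begin{equation}\label{dual}
\|U(T)\|_{\LL^2}\le M\|u\|_{L^2((0,T)\times\omega)}+\varepsilon\|U(0)\|_{\LL^2}
\end{equation}
for all free solutions $U=(u,u_{|\Gamma})$ with the potentials $a(T-t,x)$ and $b(T-t,x)$. Indeed, the first statement is the inclusion of a convex set in a closed convex set, and \eqref{dual} compares their support functions.

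\section{The Carleman estimate}\label{s:car}

Let $\eta(x)=\operatorname{dist}(x,\Gamma)$, and choose $r_0>0$ such that $\eta$ is smooth on $\{x\in\overline\Omega:\eta\le r_0\}$. On this collar set
\[
\lambda=1+2\|D^2\eta\|_\infty,\qquad \rho=\lambda^{-1}(e^{\lambda\eta}-1).
\]
Thus $\rho\ge0$, while $\rho=0$ and $\nabla\rho=-\nu$ on $\Gamma$. Unlike the weights in \cite{MMS,AJMZ}, this weight does not depend on time. This lets us estimate the tangential gradient by Proposition \ref{reg}. We write $\|\cdot\|_Q$ and $\|\cdot\|_\Sigma$ for the norms of $L^2(Q_T)$ and $L^2(\Sigma_T)$.

\begin{lem}\label{carl}
There are $C,s_1\ge1$, depending only on $\Omega$, with the following property. Let $T\le1$, and let $u\in H^1(0,T;\LL^2)\cap L^2(0,T;D(A))$ have compact support in $(0,T)\times\{x\in\overline\Omega:\eta<r_0\}$. Then, for all $s\ge s_1$,
\begin{equation}\label{C}
s^3\|e^{s\rho}u\|_Q^2+s\|e^{s\rho}\nabla u\|_Q^2+s^3\|u\|_\Sigma^2
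\le C\|e^{s\rho}(\partial_t-\Delta)u\|_Q^2+Cs\|(\partial_t+\partial_\nu)u\|_\Sigma^2 .
\end{equation}
\end{lem}

\begin{proof}
We may assume that $u$ is smooth: mollify in time, apply $e^{\epsilon A}$, and multiply by a cutoff equal to one near $\Gamma$ and near the support of $u$. Put $f=(\partial_t-\Delta)u$ and $g=(\partial_t+\partial_\nu)u$.

\textbf{Step 1. Conjugation.} Let $z=e^{s\rho}u$ and $q=\Delta\rho+\lambda e^{\lambda\eta}$. Define
\[
M_1z=\partial_tz+2s\nabla\rho\cdot\nabla z+sqz,\qquad M_2z=-\Delta z-s^2|\nabla\rho|^2z .
\]
Then $M_1z+M_2z=e^{s\rho}f+s\lambda e^{\lambda\eta}z$, and therefore
\[
\langle M_1z,M_2z\rangle\le\|e^{s\rho}f\|_Q^2+Cs^2\|z\|_Q^2 .
\]

\textbf{Step 2. The scalar product.} Since $|\nabla\eta|=1$ and $D^2\eta\,\nabla\eta=0$, integration by parts gives
\begin{align*}
\langle M_1z,M_2z\rangle={}&\int_{Q_T}\Big(2sD^2\rho(\nabla z,\nabla z)+s\lambda e^{\lambda\eta}|\nabla z|^2+s^3\lambda e^{3\lambda\eta}z^2+sz\nabla q\cdot\nabla z\Big)\\
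&+\int_{\Sigma_T}\Big(s|\partial_\nu z|^2+s^3z^2-s|\nabla_\Gamma z|^2-sqz\,\partial_\nu z-\partial_\nu z\,\partial_tz\Big).
\end{align*}
By the choice of $\lambda$, the first two terms add up to at least $s|\nabla z|^2$. On $\Gamma$ we have $z=u$ and $\partial_\nu z=g-\partial_tu-su$. Hence
\[
-\int_{\Sigma_T}\partial_\nu z\,\partial_tz=\int_{\Sigma_T}(|\partial_tu|^2-g\,\partial_tu)\ge-\|g\|_\Sigma^2 .
\]
The terms containing $q$ are absorbed for large $s$, and we obtain
\begin{equation}\label{C1}
\tfrac12\big(s^3\|z\|_Q^2+s\|\nabla z\|_Q^2+s^3\|u\|_\Sigma^2\big)
\le\|e^{s\rho}f\|_Q^2+\|g\|_\Sigma^2+s\|\nabla_\Gamma u\|_\Sigma^2 .
\end{equation}

\textbf{Step 3. The tangential gradient.} Let $\Pi$ be the spectral projection of $-\Delta_\Gamma$ on $[0,s^2/4]$. Then $s\|\nabla_\Gamma\Pi u\|_\Sigma^2\le\frac14s^3\|u\|_\Sigma^2$. Write $u=u_f+u_g$, where the two terms have zero initial data and the sources $(f,0)$ and $(0,g)$. Proposition \ref{reg} gives
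\[
s\|\nabla_\Gamma(1-\Pi)u\|_\Sigma^2
\le C\|u_f\|^2_{L^2(0,T;H^{3/2}(\Gamma))}+Cs\|u_g\|^2_{L^2(0,T;H^1(\Gamma))}
\le C\|f\|_Q^2+Cs\|g\|_\Sigma^2 .
\]
The two frequency parts of $\nabla_\Gamma u$ are orthogonal, and $\|f\|_Q\le\|e^{s\rho}f\|_Q$. Inserting these bounds in \eqref{C1} proves \eqref{C}.
\end{proof}

\section{Internal approximate null controllability}\label{s:pos}

We recall the interior propagation of smallness for parabolic equations; see \cite{V,Y}. For each compact $E\subset Q_T$ there are $C>0$ and $\beta\in(0,1)$ such that
\begin{equation}\label{int}
\|u\|_{L^2(E)}\le C\|u\|_{L^2((0,T)\times\omega)}^{\beta}\|u\|_{L^2(Q_T)}^{1-\beta}
\end{equation}
whenever $\partial_tu-\Delta u+au=0$ in $Q_T$ and $\|a\|_\infty\le R$. No boundary condition is involved.

\begin{proposition}\label{hold}
For $0<T\le1$ there are $C>0$ and $\theta\in(0,1)$ such that every free solution with $\|a\|_\infty,\|b\|_\infty\le R$ satisfies
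\[
\|U(T)\|_{\LL^2}\le C\|u\|_{L^2((0,T)\times\omega)}^{1-\theta}\|U(0)\|_{\LL^2}^{\theta}.
\]
\end{proposition}

\begin{proof}
Let $\alpha(t)=-64\gamma(t/T-1/2)^2$, with $\gamma>0$ small. Choose $r<r_0$ such that $\rho\le\gamma$ on $\{\eta<r\}$. Let $\chi_0\in C_c^\infty(0,T)$ equal one on $[T/8,7T/8]$. Let $\chi_1$ be smooth, supported in $\{\eta<r\}$, and equal to one on $\{\eta\le r/2\}$.

Apply \eqref{C} to $w=e^{s\alpha}\chi_0\chi_1u$. The potentials and $\alpha'$ contribute at most
\[
C\big(R^2+s^2\|\alpha'\|_\infty^2\big)\big(\|e^{s\rho}w\|_Q^2+s\|w\|_\Sigma^2\big),
\]
where $C$ depends only on $\Omega$. This is absorbed if $\gamma/T$ is small and $s$ is large.

We have $\alpha\ge-\gamma$ on $[3T/8,5T/8]$ and $\alpha\le-9\gamma$ on the support of $\chi_0'$. Let $E\subset Q_T$ be a compact neighbourhood of $\operatorname{supp}\chi_0\times\{\eta\ge r/2\}$. Caccioppoli's inequality controls the terms with derivatives of $\chi_1$ by $\|u\|_{L^2(E)}$. Together with the energy estimate, this gives
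\[
\|U(T)\|_{\LL^2}^2\le C\int_{3T/8}^{5T/8}\|U\|_{\LL^2}^2\,dt
\le Ce^{-14\gamma s}\|U(0)\|_{\LL^2}^2+Ce^{4\gamma s}\|u\|_{L^2(E)}^2 .
\]
After enlarging $C$, this holds for all $s\ge0$. Optimizing in $s$ gives $\|U(T)\|_{\LL^2}\le C\|u\|_{L^2(E)}^{7/9}\|U(0)\|_{\LL^2}^{2/9}$. We conclude by \eqref{int}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pos}]
For $T\le1$, Proposition \ref{hold} and Young's inequality give \eqref{dual} with $M=C_T\varepsilon^{-\theta/(1-\theta)}$.

Now let $T\ge1$ and $n=\lfloor T\rfloor$, and let $C\ge1$ and $\theta$ be the constants for time one. Iterating the proposition $n$ times gives the same inequality on $(0,n)$, with exponent $\theta^n$ and constant at most $C^{1/(1-\theta)}$. Also $\|U(T)\|_{\LL^2}\le e^R\|U(n)\|_{\LL^2}$. Thus \eqref{dual} holds with $M=C'\varepsilon^{-\theta^n/(1-\theta^n)}$, where $C'$ does not depend on $T$. This proves (a).

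For (b), put $\kappa=\theta/(1-\theta)$ and $\Lambda=1+1/(2\kappa)$. On $[n,n+1]$ use a control with relative accuracy $\varepsilon=\exp(-\Lambda^n)$. Then
\[
\|Y(n)\|_{\LL^2}\le e^{-2\kappa(\Lambda^n-1)}\|Y_0\|_{\LL^2},\qquad
\|v\|_{L^2((n,n+1)\times\omega)}\le Ce^{-\kappa\Lambda^n}\|Y_0\|_{\LL^2}.
\]
The energy estimate on each interval gives (b) for any $c\in(0,\log\Lambda)$.
\end{proof}

\section{Lack of internal null controllability}\label{s:neg}

We prove both parts of Theorem \ref{main} together. A parameter is a pair $p=(F,b)$, and its domain is $F(\Omega_0)$. In case (a), $F$ varies and $b=0$. In case (b), $b$ varies and $F$ is the identity. We denote the parameter space by $\mathcal P$. Functions on different domains are compared by pulling them back to $\overline\Omega_0$.

\subsection{A family of closed sets}

Fix a connected relatively open set $V\subset\overline\Omega_0$ that meets $\partial\Omega_0$. Fix also a real function $\phi\in C_c^\infty((0,\infty)\times(V\cap\Omega_0))$, and choose $t_0>0$ such that $\phi=0$ for $t\le t_0$. Let $\mathcal N(p,T)$ be the set of real local solutions $y$ in $F(V)$ that vanish for $t>T$ and satisfy
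\[
\|y\circ F\|_{L^2(0,\infty;H^1(V\cap\Omega_0))}\le1,\qquad \iint(y\circ F)\,\phi\,dx\,dt\ge1 .
\]
Set $\mathcal Z(T)=\{p\in\mathcal P:\mathcal N(p,T)\ne\emptyset\}$. This set is empty if $T\le t_0$. Our aim is to show that it is nowhere dense for every $T$.

For real $\mu\in C_c^\infty(0,\infty)$, put $y^\mu(t)=\int\mu(t')y(t+t')\,dt'$. This is again a local solution, and it vanishes for $t\ge T$.

\begin{lem}\label{comp}
Let $p_k\to p$ and $y_k\in\mathcal N(p_k,T)$. A subsequence of $y_k$ converges weakly to some $y\in\mathcal N(p,T)$. Along this subsequence, for every $\mu$, the functions $y_k^\mu$ are smooth and converge to $y^\mu$ in $C^\infty_{\rm loc}((0,\infty)\times V)$. In particular, $\mathcal Z(T)$ is closed.
\end{lem}

\begin{proof}
After the pull-back, the coefficients in \eqref{weak} converge in $C^\infty$. The first assertion follows by weak compactness.

For every $j$, the functions $w_j=\partial_t^jy_k^\mu(t)$ are bounded in $H^1$, uniformly in $k$ and $t$. They solve the Neumann problems $\Delta w_j=w_{j+1}$, $\partial_\nu w_j=-w_{j+1}-b_kw_j$. If all $w_j$ are bounded in $H^m_{\rm loc}$, with $m\ge1$, then local elliptic estimates up to the boundary bound them in $H^{m+1}_{\rm loc}$, uniformly in $k$. Induction on $m$ and the Arzel\`a--Ascoli theorem finish the proof.
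\end{proof}

\subsection{Test functions near an analytic boundary point}

In the rest of this section, $s$ denotes reversed time. Dot products of complex vectors are bilinear.

\begin{lem}\label{kernel}
Suppose that, near $0$, $\Omega=\{x_N>h(x')\}$, where $h(0)=0$ and $\nabla h(0)=0$. Suppose that $h$ and $b$ are analytic there. Let $1\le m\le N-1$. There are complex-valued analytic functions $\psi=\psi_m$ near $0\in\R^N$ and $K$ near $(0,0)\in\R^N\times\R$ with the following properties.
\begin{enumerate}
\item[(a)] $\psi(0)=0$, $\nabla\psi(0)=ie_m+e_N$ and $K(0,0)=1$.
\item[(b)] $\re\psi(x)+|\im\psi(x)|>0$ for all small $x\in\overline\Omega\setminus\{0\}$.
\item[(c)] Let $\ell>0$ be small, and let $f$ be holomorphic near the segment $s+\psi(x)+[0,\ell]$. Then
\begin{equation}\label{phi}
\varphi(s,x)=\int_0^\ell K(x,\sigma)f(s+\psi(x)+\sigma)\,d\sigma
\end{equation}
satisfies, with an analytic function $K_1$ independent of $f$,
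\begin{equation}\label{phieq}
(\partial_s-\Delta)\varphi=K_1(x)f(s+\psi(x)+\ell),\qquad (\partial_s+\partial_\nu+b)\varphi=0\ \text{ on }\Gamma .
\end{equation}
The first equation holds on both sides of $\Gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{Step 1. The phase.} Let $S=\Gamma\cap\{x_m=0\}$, which is a point if $N=2$. Let $x''$ denote the coordinates of $x'$ other than $x_m$. By the Cauchy--Kovalevskaya theorem we can solve
\[
\nabla_\Gamma\psi\cdot\nabla_\Gamma\psi=-1\ \text{ on }\Gamma,\qquad \psi=|x''|^2\ \text{ on }S,\qquad \partial_m\psi(0)=i .
\]
By the same theorem we extend $\psi$ off $\Gamma$ as a solution of $\nabla\psi\cdot\nabla\psi=0$, choosing the simple root $\partial_\nu\psi=-1$. With $n=x_N-h(x')$, Taylor's formula gives
\[
\psi=|x''|^2+ix_m+n+O\big(|x|(|x_m|+|n|)\big).
\]
This implies (b).

\textbf{Step 2. The transport equations.} Let $\mathcal L=2\nabla\psi\cdot\nabla+\Delta\psi-1$. Then
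\[
(\partial_s-\Delta)\varphi=-\int_0^\ell\big(\mathcal LK\,f'+\Delta K\,f\big)\,d\sigma,\qquad
(\partial_s+\partial_\nu+b)\varphi=\int_0^\ell(\partial_\nu K+bK)f\,d\sigma .
\]
Write $K=\sum_{j\ge0}A_j(x)\sigma^j/j!$ and integrate by parts in $\sigma$. We obtain \eqref{phieq}, with $K_1=-\mathcal LK(\cdot,\ell)$, provided that
\[
\mathcal LA_j=\Delta A_{j-1},\qquad \partial_\nu A_j+bA_j=0\ \text{ on }\Gamma,\qquad A_{-1}=0 .
\]
On $\Gamma$ we have $\mathcal LA_j=\mathcal L_\Gamma A_j-2(\partial_\nu A_j+bA_j)$, where
\[
\mathcal L_\Gamma=2\nabla_\Gamma\psi\cdot\nabla_\Gamma+\Delta\psi-1+2b .
\]
We therefore first solve $\mathcal L_\Gamma A_j=\Delta A_{j-1}$ on $\Gamma$, with $A_0=1$ on $S$ and $A_j=0$ on $S$ for $j\ge1$. We then solve $\mathcal LA_j=\Delta A_{j-1}$ with these values on $\Gamma$. The boundary condition follows by subtraction.

\textbf{Step 3. Convergence.} The field $\nabla_\Gamma\psi$ is transverse to $S$ in the complexified $\Gamma$, and $\nabla\psi$ is transverse to $\Gamma$. Their flows give holomorphic coordinates $w$ in which $\Gamma=\{w_N=0\}$ and $S=\{w_1=w_N=0\}$. In these coordinates the principal parts of $\mathcal L$ and $\mathcal L_\Gamma$ are $\partial_{w_N}$ and $\partial_{w_1}$.

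Work on the set where $\varrho(w)=r_1-\sum|w_i|$ is positive, with $r_1\le1$ small. If $|A_j|\le M_j\varrho^{-j}$, Cauchy's estimates give
\[
|\Delta A_j|\le C(j+1)(j+2)M_j\varrho^{-j-2}.
\]
The function $A_{j+1}$ is a sum of two radial integrals of $\Delta A_j$ with bounded factors, one in $w_1$ and one in $w_N$. Each radial integral of $\varrho^{-j-2}$ is at most $\varrho^{-j-1}/(j+1)$. Hence we may take $M_{j+1}=C(j+2)M_j$. The series for $K$ therefore converges for $\varrho>r_1/2$ and small $|\sigma|$.
\end{proof}

\subsection{Lowering the vanishing time}

\begin{proposition}\label{nd}
For every $T_*>0$, the closed set $\mathcal Z(T_*)$ has empty interior.
\end{proposition}

\begin{proof}
Suppose that $\mathcal Z(T_*)$ contains a nonempty open set $\mathcal U$.

\textbf{Step 1. Geometric preparation.} There is $p_*=(F_*,b_*)\in\mathcal U$ whose boundary and potential are analytic near a point of $F_*(V\cap\partial\Omega_0)$. To see this, approximate a local graph function in case (a), or the potential in case (b), by polynomials in the $C^\infty$ topology, and use a cutoff. Denote the domain and its boundary by $\Omega_*$ and $\Gamma_*$. Take coordinates at this point as in Lemma \ref{kernel}.

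Fix a small $\ell<\min(1,t_0/2)$. Then fix a ball $B=B(0,2r)$ so small that $\overline B\cap\overline\Omega_*\subset F_*(V)$ and that, for all $m$, the lemma applies on $\overline B$ with $|\psi_m|\le\ell/2$ and $K(\cdot,0)\ne0$. By part (a) of the lemma, we may also assume on $\Gamma_*\cap B$ that $\nabla_\Gamma\im\psi_m\ne0$ and that the real-linear map
\begin{equation}\label{inj}
\R\times T_x\Gamma_*\ni(\xi_0,\xi)\longmapsto\big(\xi_0+\nabla_\Gamma\psi_m(x)\cdot\xi\big)_{1\le m\le N-1}\in\C^{N-1}
\end{equation}
is injective. By part (b), there is $\tau\in(0,\ell/8)$ such that
\begin{equation}\label{ann}
\re\psi_m+|\im\psi_m|\ge4\tau\quad\text{on }\overline\Omega_*\cap\{r\le|x|\le2r\},\quad\text{for all }m .
\end{equation}

Fix an integer $n>T_*/\tau$. Choose open balls $B_1,\dots,B_n\Subset B(0,r)$, centred on $\Gamma_*$, such that for each $m$
\begin{equation}\label{balls}
|\psi_m|<\tau\ \text{ on each }\overline B_j,\qquad\text{and the intervals }\im\psi_m(\overline B_j)\text{ are pairwise disjoint.}
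\end{equation}
This is possible because every $\im\psi_m$ is strictly increasing near $0$ along the boundary curve $x'=(\xi,\dots,\xi)$.

Let $\mathcal P_j$ be the set of parameters obtained from $p_*$ by a modification compactly supported in $B_1\cup\dots\cup B_j$. In case (a), this means composing $F_*$ with a diffeomorphism of $\R^N$ that is the identity outside a compact subset of this union. In case (b), it means adding to $b_*$ a function with such a support. Thus $\mathcal P_0=\{p_*\}$. We shall prove that, for $1\le j\le n$,
\begin{equation}\label{desc}
\mathcal U\cap\mathcal P_j\subset\mathcal Z(T)\quad\Longrightarrow\quad\mathcal U\cap\mathcal P_{j-1}\subset\mathcal Z(T-\tau).
\end{equation}
Applying this $n$ times gives $p_*\in\mathcal Z(T_*-n\tau)=\emptyset$, a contradiction.

Assume the left side of \eqref{desc}. Since $p_*\in\mathcal Z(T)$, we have $T>t_0>2\ell$. Fix $p=(F,b)\in\mathcal U\cap\mathcal P_{j-1}$.

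\textbf{Step 2. Small bumps.} Choose points $x^1,x^2,\dots$ dense in $\Gamma_*\cap B_j$ such that, for each $m$, the numbers $\im\psi_m(x^l)$ are distinct. This is possible because the level sets are nowhere dense. Fix an integer $L$ and a function $\beta\in C_c^\infty(\R^{N-1})$ of integral one. Set
\[
\beta_k(x')=k^{N-1}\sum_{l=1}^L\beta\big(k(x'-(x^l)')\big).
\]
We modify $p$ inside $B_j$ as follows. In case (a), compose $F$ with $x\mapsto x+e^{-k}\beta_k(x')\tilde\chi(x)e_N$, where $\tilde\chi\in C_c^\infty(B_j)$ equals one near $x^1,\dots,x^L$. For large $k$ this replaces $h$ by $h_k=h+e^{-k}\beta_k$. In case (b), add $e^{-k}\beta_k$ to $b$ on $\Gamma_*\cap B_j$. Denote the new parameter, domain, boundary, normal and potential by $p_k,\Omega_k,\Gamma_k,\nu_k,b_k$.

We have $p_k\to p$, so $p_k\in\mathcal U\cap\mathcal P_j$ for large $k$. Choose $y_k\in\mathcal N(p_k,T)$, and pass to the subsequence of Lemma \ref{comp}, with limit $y\in\mathcal N(p,T)$. We claim that, for every $\mu$,
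\begin{equation}\label{claim}
y^\mu(t,x^l)=0\qquad\text{for }t>T-\tau,\quad 1\le l\le L .
\end{equation}
Put $u_k(s)=y_k^\mu(T-s)$ and $u(s)=y^\mu(T-s)$. These functions are smooth for $s<T$ and vanish for $s\le0$.

\textbf{Step 3. Analytic continuation.} Fix $m$ and write $\psi=\psi_m$. Let $\varphi_\zeta$ be the function \eqref{phi} with $f(w)=(w-\zeta)^{-1}$. Let $\chi_0(s)$ be smooth, equal to one for $s\le\ell$ and to zero for $s\ge2\ell$. Let $\chi_1\in C_c^\infty(B)$ equal one on $B(0,r)\setminus\bigcup_{i<j}B_i$ and vanish near the support of the modification leading from $p_*$ to $p$. For $\re\zeta<-\ell$, Green's formula gives
\begin{equation}\label{green}
\int_0^\infty\!\!\int_{\Omega_k}u_k(\partial_s-\Delta)(\chi_0\chi_1\varphi_\zeta)
+\int_0^\infty\!\!\int_{\Gamma_k}u_k(\partial_s+\partial_{\nu_k}+b_k)(\chi_0\chi_1\varphi_\zeta)=0 .
\end{equation}
The contribution of the bumps is $e^{-k}E_k(\zeta)$, where
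\[
E_k(\zeta)=e^k\int_0^\infty\!\!\int_{\Gamma_k\cap B_j}\chi_0u_k\,(\partial_s+\partial_{\nu_k}+b_k)\varphi_\zeta\,dS\,ds .
\]
Denote the sum of all other terms in \eqref{green} by $-e^{-k}G_k(\zeta)$. By \eqref{phieq}, these terms evaluate $f$ and $f'$ only at points $s+\psi(x)+\sigma$ with $s,\sigma\ge0$ for which one of the following holds:
\[
s+\sigma\ge\ell;\qquad x\in\overline\Omega_*\ \text{and}\ r\le|x|\le2r;\qquad x\in\overline B_i\ \text{for some }i<j .
\]
Choose an open interval $I$ with $\im\psi(\overline B_j)\subset I\subset(-\tau,\tau)$, whose closure misses the other intervals in \eqref{balls}. Let
\[
D=\{\zeta:\ \re\zeta<2\tau,\ \im\zeta\in I\}.
\]
Points of the first kind have real part at least $\ell/2>4\tau$. Points of the second kind satisfy $\re+|\im|\ge4\tau$, by \eqref{ann}, whereas $\re+|\im|<3\tau$ in $D$. Points of the third kind have imaginary part outside $\overline I$. So all these points stay at a positive distance from $D$. It follows that $G_k$ is holomorphic in $D$, with
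\begin{equation}\label{crude}
|G_k|\le Ce^k\quad\text{in }D .
\end{equation}
Here and below, $C$ is independent of $k$ and $\zeta$.

By \eqref{phieq} again, the integrand of $E_k$ is supported within distance $C/k$ of $x^1,\dots,x^L$. Put
\[
d(\zeta)=\min_{l\le L}|\im\zeta-\im\psi(x^l)| .
\]
For $C_0$ large, $E_k$ is holomorphic on $\{d>C_0/k\}$. Continuing \eqref{green} along horizontal lines, we get
\begin{equation}\label{EG}
G_k=E_k\quad\text{on }D\cap\{d>C_0/k\}.
\end{equation}

\textbf{Step 4. The limit of $E_k$.} Let $\zeta\in D$ with $d(\zeta)>C_0/k$, and write $\varphi=\varphi_\zeta$. Near the bumps, the derivatives of $\varphi$ of order at most three are bounded by $Cd(\zeta)^{-4}$. We show that
\begin{equation}\label{fine}
|E_k(\zeta)|\le Cd(\zeta)^{-4},
\end{equation}
and we compute $E=\lim E_k$ on $D\cap\{d>0\}$. Let $J=(1+|\nabla'h|^2)^{1/2}$.

In case (b), $e^k(\partial_s+\partial_\nu+b_k)\varphi=\beta_k\varphi$. Since $\beta_k$ is bounded in $L^1$, we obtain \eqref{fine} and
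\begin{equation}\label{Eb}
E(\zeta)=\sum_{l\le L}\int_0^\infty(J\chi_0u\,\varphi)(s,x^l)\,ds .
\end{equation}

In case (a), on the graph of $h_k$,
\[
(\partial_s+\partial_{\nu_k})\varphi\,dS=\Big((1+|\nabla'h_k|^2)^{1/2}\partial_s\varphi+\nabla'h_k\cdot\nabla'\varphi-\partial_N\varphi\Big)dx' .
\]
The expression in parentheses vanishes if $h_k$ is replaced by $h$. By Taylor's formula it equals
\[
e^{-k}(\beta_kP+\nabla'\beta_k\cdot Q)+O\big(e^{-2k}\|\beta_k\|_{C^1}^2\,d(\zeta)^{-4}\big),
\]
where
\[
P=J\partial_N\partial_s\varphi+\nabla'h\cdot\nabla'\partial_N\varphi-\partial_N^2\varphi,\qquad
Q=\nabla'\varphi+J^{-1}\partial_s\varphi\,\nabla'h
\]
are evaluated at $(s,x',h(x'))$ and regarded as functions of $(s,x')$. Integrate the term with $\nabla'\beta_k$ by parts in $x'$. Lemma \ref{comp} then gives \eqref{fine} and allows us to pass to the limit.

Since $\partial_s\varphi=-\partial_\nu\varphi$ on $\Gamma_*$, the vector $Q$ consists of the first $N-1$ components of $\nabla_\Gamma\varphi$. With $H=\operatorname{div}'(\nabla'h/J)$, the chain rule gives
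\[
P-\operatorname{div}'Q=-\Delta\varphi-H\partial_s\varphi-\partial_\nu\partial_s\varphi
=\partial_s^2\varphi-(1+H)\partial_s\varphi+K_1f(s+\psi+\ell).
\]
Put $\tilde u=\chi_0u$ and integrate by parts in $s$. Up to a function holomorphic in $D$, we find
\begin{equation}\label{Ea}
E(\zeta)=\sum_{l\le L}\int_0^\infty\big(-\partial_s\tilde u\,\partial_s\varphi-\nabla_\Gamma\tilde u\cdot\nabla_\Gamma\varphi+(1+H)\,\partial_s\tilde u\,\varphi\big)(s,x^l)\,ds .
\end{equation}

\textbf{Step 5. The limit has no singularities.} Let $D_0=D\cap\{\re\zeta>-1\}$. The set $D_0\cap\{d\le C_0/k\}$ has area $O(1/k)$, and $\log^+|G_k|\le k+C$ there, by \eqref{crude}. On the rest of $D_0$ we use \eqref{EG} and \eqref{fine}. Since $\log d$ is integrable on $D_0$,
\[
\sup_k\int_{D_0}\log^+|G_k|<\infty .
\]
The functions $\log^+|G_k|$ are subharmonic, so the $G_k$ are locally uniformly bounded in $D_0$. By Montel's theorem, $E$ extends from $D_0\cap\{d>0\}$ to a holomorphic function on $D_0$.

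\textbf{Step 6. Proof of \eqref{claim}.} From \eqref{phi},
\begin{align*}
\partial_s\varphi&=-K(x,0)f(s+\psi)-\int_0^\ell\partial_\sigma K\,f(s+\psi+\sigma)\,d\sigma+K(x,\ell)f(s+\psi+\ell),\\
\nabla_\Gamma\varphi&=\partial_s\varphi\,\nabla_\Gamma\psi+\int_0^\ell\nabla_\Gamma K\,f(s+\psi+\sigma)\,d\sigma .
\end{align*}
Insert these formulas and \eqref{phi} in \eqref{Ea} or \eqref{Eb}, and take $s+\sigma$ as the new variable. The part where $s+\sigma\ge\ell$ is holomorphic in $D$. Up to such a function,
\[
E(\zeta)=\sum_{l\le L}\int_0^\ell\frac{g_l(s)}{s+\psi(x^l)-\zeta}\,ds
\]
with smooth densities $g_l$. In case (a), set $Z_l(s)=(\partial_su,\nabla_\Gamma u)(s,x^l)$. Then
\[
g_l(s)=K(x^l,0)\big(\partial_su+\nabla_\Gamma\psi\cdot\nabla_\Gamma u\big)(s,x^l)+\int_0^s\mathcal K_l(s-\sigma)\cdot Z_l(\sigma)\,d\sigma ,
\]
where $\mathcal K_l$ is a smooth vector-valued kernel. In case (b),
\[
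g_l(s)=J(x^l)\int_0^sK(x^l,s-\sigma)\,u(\sigma,x^l)\,d\sigma .
\]

The segments $\psi(x^l)+[0,\ell]$ lie on distinct horizontal lines, and $\psi(x^l)+(0,\tau)\subset D_0$. By Step 5 and the Plemelj jump formula, $g_l=0$ on $(0,\tau)$. This holds for every $m$.

In case (a), $Z_l$ is real, so the injectivity of \eqref{inj} gives $|Z_l(s)|\le C\int_0^s|Z_l|$ on $(0,\tau)$. In case (b), differentiating $g_l$ gives the same inequality for $u(\cdot,x^l)$. By Gronwall's lemma and $u(0)=0$, we get $u(\cdot,x^l)=0$ on $(0,\tau)$ in both cases. This proves \eqref{claim}.

\textbf{Step 7. Conclusion.} For each $L$ we have found an element of $\mathcal N(p,T)$ satisfying \eqref{claim}. Let $L\to\infty$ and apply Lemma \ref{comp} with the constant parameter $p$. Since the points $x^l$ are dense, we obtain $y\in\mathcal N(p,T)$ such that
\[
y^\mu=0\quad\text{on }(T-\tau,\infty)\times(\Gamma_*\cap B_j),\quad\text{for every }\mu .
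\]
The boundary condition gives $\partial_\nu y^\mu=0$ on the same set. Hence the extension of $y^\mu$ by zero solves the heat equation in $(T-\tau,\infty)\times B_j$. Solutions of the heat equation are analytic in $x$, and $V\cap\Omega_0$ is connected. Therefore $y^\mu=0$ in $(T-\tau,\infty)\times F(V)$. Letting $\mu$ tend to the Dirac mass at $0$ gives $y\in\mathcal N(p,T-\tau)$. This proves \eqref{desc}.
\end{proof}

\subsection{Proofs of the negative results}

\begin{proof}[Proof of Theorem \ref{main}]
Let $V$ range over a countable family of connected relatively open sets that meet $\partial\Omega_0$ and contain a neighbourhood base of each boundary point. For each $V$, let $\phi$ range over a countable set of test functions dense in $L^2((0,\infty)\times V)$. Let $T$ range over the positive integers. By Proposition \ref{nd}, the union of the corresponding sets $\mathcal Z(T)$ has a residual complement.

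Suppose that (BU) fails for $p$, with a nonzero local solution $y$ in $W$. We may take $y$ real. Choose $V$ with $F(\overline V)\subset W$. By analyticity in $x$, the restriction of $y$ to $F(V)$ is nonzero. After a small translation in time, it is a nonzero element of $L^2(0,\infty;H^1)$, which we normalize. Then $y\in\mathcal N(p,T)$ for some $\phi$ and $T$ in our families. So $p$ belongs to the union above.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) If $Y(T)=0$, extend $Y$ and $v$ by zero for $t>T$. Then $y$ is a local solution in $W$, and (BU) applies. Continuity in $\LL^2$ gives $Y_0=0$ on $W$.

(b) Necessity follows from (a). Conversely, let $\chi_1\in C_c^\infty(\Omega)$ equal one on the support of $y_0$. Let $\chi_0$ be smooth, with $\chi_0(0)=1$ and $\chi_0(T)=0$. Set $y=\chi_0(t)\chi_1(x)e^{t\Delta}y_0$, using the heat semigroup of $\R^N$. This function solves \eqref{sys} with an $L^2$ control supported in $\operatorname{supp}\chi_1$, and it vanishes at time $T$.

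(c) By linearity, assume that $y(T)$ vanishes on an open set. By analyticity it vanishes in $\Omega$. Since $Y(T)\in H^1(\Omega)$, we get $Y(T)=0$. Apply (BU) with $W=\overline\Omega\setminus\Gamma_c$. Then $y=0$ in $Q_T$, so $Y_0=0$ and $g=0$.
\end{proof}

\section{An explicit example in the disc}\label{s:disc}

We construct a free solution whose frequency is lowered step by step by a small potential, so that it remains almost invisible from $\omega$. We use polar coordinates $(r,\vartheta)$.

\begin{lem}\label{mode}
Let $a=b=0$ and let $k\ge1$ be an integer. There are $\lambda_k\in(k-1,k)$ and a function $w_k$, with $1\le w_k\le4/3$ and $w_k(1)=1$, such that $e^{-\lambda_kt}w_k(r)r^ke^{ik\vartheta}$ is a free solution.

Moreover, let $g(t)\ge0$ be smooth and vanish near $t=0$. Let $p'+\lambda_kp=g$ and $p(0)=0$. The solution with zero initial datum and boundary source $g(t)e^{ik\vartheta}$ has the form $V(t,r)r^ke^{ik\vartheta}$, where
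\[
0\le V\le\tfrac43p,\qquad \tfrac12p\le V(\cdot,1)\le p .
\]
\end{lem}

\begin{proof}
The series $w(r)=\sum_{j\ge0}k!\,(-\lambda r^2/4)^j/(j!\,(k+j)!)$ solves $w''+(2k+1)w'/r+\lambda w=0$. For $0\le\lambda\le k$ and $0\le r\le1$, the bounds for alternating series give $3/4\le w\le1$ and $-1/2\le w'\le0$. Thus $w'(1)+(k-\lambda)w(1)$ is positive at $\lambda=k-1$ and negative at $\lambda=k$. Take a root $\lambda_k$ and set $w_k=w/w(1)$.

The function $V$ is a radial solution of the heat equation in dimension $2k+2$, with $\partial_tV+\partial_rV+kV=g$ at $r=1$. Since $pw_k$ is a supersolution, the maximum principle gives $0\le V\le pw_k$. Testing with $w_k$ gives
\[
V(t,1)+\int_0^1Vw_k\,r^{2k+1}dr=p(t).
\]
The integral is at most $\frac{16}{9}p/(2k+2)\le p/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
\textbf{Step 1. The potential.} Choose $L\in(0,1]$ such that $\omega\subset\{r<e^{-L}\}$. Set $n=\lceil2T/L\rceil$, $\tau=T/n\in[L/3,L/2]$ and $t_j=j\tau$. Fix a nonzero $\chi\in C_c^\infty(0,L/12)$ with $0\le\chi\le1$. For an integer $k\ge k_*$, put $k_j=48^{n-j}k$ and $\epsilon_j=e^{-2\tau k_j}$. Take $a=0$ and
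\[
b(t,\vartheta)=-2\sum_{j=1}^n\epsilon_j\,\chi(t-t_{j-1})\cos\big((k_{j-1}-k_j)\vartheta\big).
\]
The threshold $k_*$ and all constants below depend only on $L$ and $R$. For $k_*$ large, $\|b\|_\infty\le R$ and $\int_0^T\|b(t)\|_\infty\,dt\le1$.

\textbf{Step 2. An approximate solution.} Let $u_0$ be the free solution of Lemma \ref{mode} with frequency $k_0$. Put $p_0(t)=V_0(t,1)=e^{-\lambda_{k_0}t}$. For $j=1,\dots,n$, apply the second part of the lemma to
\[
g_j(t)=\epsilon_j\,\chi(t-t_{j-1})V_{j-1}(t,1).
\]
The frequency $k_j$ gives a solution $u_j$ and functions $V_j,p_j$. The frequency $2k_{j-1}-k_j$ gives a solution $\tilde u_j$ and a function $\tilde p_j$. On $[t_{j-1},t_j]$, the boundary source of $u_j+\tilde u_j$ is exactly $-bu_{j-1}$. Set
\[
u_{\rm app}=u_0+\sum_{j=1}^n(u_j+\tilde u_j),\qquad \alpha_j=p_j(t_j).
\]
Comparison for the scalar differential equations gives
\begin{equation}\label{env}
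p_j\le\alpha_je^{\tau k_j},\qquad p_j(t)=\alpha_je^{-\lambda_{k_j}(t-t_j)}\ \text{ for }t\ge t_j,\qquad \tilde p_j\le\min(p_j,p_{j-1}).
\end{equation}
Since $\chi$ is supported in $(0,\tau/4)$, we have, for $k_*$ large,
\[
\alpha_j\ge c\,\epsilon_je^{-\tau k_j}e^{-\tau k_{j-1}/4}\alpha_{j-1}
=c\,e^{-5\tau k_{j-1}/16}\alpha_{j-1}\ge e^{-\tau k_{j-1}/3}\alpha_{j-1}.
\]
It follows that
\begin{equation}\label{al}
\alpha_j\le\alpha_ne^{\tau k_j/2},\qquad S:=\sum_{j=0}^n\alpha_je^{-\tau k_j}\le C\alpha_ne^{-\tau k/2}.
\end{equation}

\textbf{Step 3. The errors.} Since $L\ge2\tau$, \eqref{env} gives $|u_{\rm app}|\le CS$ in $(0,T)\times\omega$. The function $u_{\rm app}$ solves the heat equation exactly. On $[t_{i-1},t_i]\times\Gamma$,
\[
(\partial_t+\partial_\nu+b)u_{\rm app}=b\Big(u_i+\tilde u_i+\sum_{j\le i-2}(u_j+\tilde u_{j+1})\Big).
\]
By \eqref{env}, the right side is bounded by $C(\alpha_ie^{-\tau k_i}+\epsilon_iS)$. Summing over $i$, its norm in $L^1(0,T;L^2(\Gamma))$ is at most $CS$.

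Let $U$ be the free solution with potential $b$ and the same initial datum as $u_{\rm app}$. It differs from $u_{\rm app}$ by at most $CS$ in $C([0,T];\LL^2)$. The term $u_n$ is the only one with frequency $k$, and $\alpha_0=1$. Hence \eqref{al} gives, for $k_*$ large,
\[
\|U(T)\|_{\LL^2}\ge\tfrac12\alpha_n,\qquad
\|u\|_{L^2((0,T)\times\omega)}\le C\sqrt T\,\alpha_ne^{-\tau k/2},\qquad
\|U(0)\|_{\LL^2}\le C\alpha_ne^{\tau k_0/2}.
\]

\textbf{Step 4. The cost.} Apply \eqref{dual} to the real and imaginary parts of $U$. With $q=e^{\tau k/2}$ and $X=\varepsilon^{-48^{-n}}$, we obtain a constant $C_1\ge1$ such that
\[
1\le C_1\sqrt T\,\mathcal C(T,\varepsilon)/q+C_1(q/X)^{48^n}\qquad\text{for all }k\ge k_* .
\]
If $X$ exceeds a fixed constant, we can choose $k\ge k_*$ with $X/(4C_1)\le q\le X/(2C_1)$. The last term is then at most $1/2$. In all cases, therefore,
\[
X\le C+C\sqrt T\,\mathcal C(T,\varepsilon).
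\]
Since $n\le3T/L$, the theorem follows.
\end{proof}

\section{Conclusion and Perspectives}

The null controllability theorem of \cite{AJMZ} does not extend to dimension $N\ge2$. Without surface diffusion, null controllability from $\omega\Subset\Omega$ fails in every time on a generic smooth domain, because of a local backward uniqueness property. On every smooth bounded domain and for all bounded potentials, one still has approximate null controls of polynomial cost and doubly exponential decay.

Several questions remain. The proof of Theorem \ref{main} is a category argument. It gives no explicit domain with (BU), and it says nothing about a prescribed domain with $b=0$. Theorem \ref{sharp} is proved only in the disc, with potentials that depend on time and on the accuracy. It would be interesting to find the fastest decay that controls can achieve for one fixed autonomous system with (BU). Finally, Corollary \ref{cor}(c) is a uniqueness theorem for an inverse source problem with a single final measurement, and it calls for a stability estimate.

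\end{document}
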